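# A phase transition in the switching time of the Vicsek model at large mean free path

Claude

*Autonomous unpublished manuscript*

***Abstract*** – Chen proved that noise can make self-propelled particle systems switch between order and disorder infinitely often, and suggested that the time between switches may undergo a phase transition. We prove such a transition for the original Vicsek model at large mean free path. In this regime the periodic box, the speed and the noise amplitude $\eta$ are fixed, the population $n$ tends to infinity, and the interaction radius shrinks so that the mean number $m$ of neighbors stays finite. The threshold is $\lambda=1$, for an explicit function $\lambda(m,\eta)$. From independent, nearly isotropic initial data, the time needed to reach a fixed small level of order is $e^{\Theta(n)}$ if $\lambda<1$. If $\lambda>1$, it is bounded for any fixed positive initial bias. For every speed and every density, the onset of order is continuous. Just above the threshold, isotropic data become ordered in subexponential time, and the order parameter then stays close to $\sqrt{(\lambda-1)/\ell}$ for an exponentially long time, with an explicit $\ell>0$. For $\lambda\ge4$ and large speed, initially strong order also lasts exponentially long. The limit in which the ratio of speed to radius stays bounded is not covered.

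## 1 Introduction

In the model of Vicsek *et al.* [1], agents move at constant speed, and each one repeatedly adopts the mean direction of its neighbors, perturbed by noise. The simulations in [1] showed a continuous transition from disordered to ordered motion as the noise decreases or the density increases. Later simulations found traveling bands and a discontinuous transition in boxes much larger than the distance traveled in one step [2, 3].

Most mathematical work modifies the rule. Consensus theory usually removes the noise and linearizes the averaging [4, 5]. For a linearized rule with small noise and a fixed population, synchronization in mean is studied in [6]. For continuous-time variants, there are mean-field limits on bounded time intervals [7], and results on phase transitions and stability for kinetic equations [8, 9].

Chen [10] kept the original rule and treated the noise as a control. He proved that order and disorder alternate infinitely often, provided that the box is large enough and $\eta>\pi/2-\pi/n$. For the linearized rule, any positive noise suffices. So at finite $n$ one should not expect a transition in whether order eventually appears or disappears. In [10, Section 5] he suggested looking for it in the time between the two states. His method bounds this time only from above.

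The closest work in physics is Ihle's kinetic theory [11]. Assuming molecular chaos, he obtained a kinetic equation for large mean free path, the threshold $\lambda=1$ used below, and a square-root law for the order parameter. These three predictions are his. Further bifurcation analysis appears in [12], and a related infinite-speed network model in [13]. To our knowledge, no phase transition has been proved for the particle system of [1] itself.

We prove one in the following regime. The box and the speed are fixed and arbitrary, and the radius shrinks like $n^{-1/2}$. If the radius is taken as the unit of length, the density is fixed and one step covers a fixed, arbitrarily small, fraction of the box. Each agent has $O(1)$ neighbors, and molecular chaos is not assumed. Our contributions are as follows.

First, we find the transition in the switching time. For independent, uniformly placed agents whose headings have a small bias $\delta>0$, the time to reach a small fixed level of order is $e^{\Theta(n)}$ when $\lambda<1$. When $\lambda>1$, it is at most $\log(1/\delta)/\log\lambda+O(1)$ (Theorems 5.1 and 5.2, Corollary 5.3).

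Second, we prove that the onset of order is continuous with exponent $1/2$, at every point of the critical curve and for every speed. Near the curve, on its ordered side, order arises from exactly isotropic data in time $e^{o(n)}$ and survives for time $e^{cn}$ (Theorem 5.4). For $\lambda\geq4$ and large speed, initially strong order survives equally long (Theorem 6.1).

The method rests on the upper bound for the noise density, whereas [10] uses a lower bound. The upper bound implies that any configuration is well spread out five steps later, with exponentially small failure probability. The comparison with a deterministic map can therefore be restarted exponentially many times.

Section 2 introduces the model. Section 3 transfers its analysis to a deterministic map, which is studied in Section 4. Sections 5 and 6 contain the main results, and Section 7 concludes. The longer proofs are in the appendices.

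## 2 Model and definitions

### 2.1 The original Vicsek model

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$ and $\mathbb S=\mathbb R/2\pi\mathbb Z$, both with Lebesgue measure **normalized to mass one**. We identify $\mathbb R^2$ with $\mathbb C$. Agent $i\le n$ has position $X_i(t)\in\mathbb T$, heading $\theta_i(t)\in\mathbb S$, and neighbor set $\mathcal N_i(t)=\{j:|X_j(t)-X_i(t)|\le r\}$, which contains $i$. The dynamics are

$$
\tilde\theta_i(t)=\arg\sum_{j\in\mathcal N_i(t)}e^{\mathrm i\theta_j(t)},\qquad 
\theta_i(t+1)=\tilde\theta_i(t)+\xi_i(t),\qquad 
X_i(t+1)=X_i(t)+ve^{\mathrm i\theta_i(t+1)} .
$$

The $\xi_i(t)$ are independent and uniform on $[-\eta,\eta]$, and $\arg0=0$. Throughout we assume:

**(A)** The parameters $v>0$, $\eta\in(0,\pi)$ and $m>0$ are fixed, $n\to\infty$, and $n\pi r^2\to m$.

### 2.2 Order and switching time

The order parameter and the time to reach order $\varepsilon$ are

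$$
\varphi(t)=\Big|\frac1n\sum_i e^{\mathrm i\theta_i(t)}\Big|,\qquad \tau(\varepsilon)=\min\{t:\varphi(t)\ge\varepsilon\}.
$$

Let $f$ be a bounded probability density on $\mathbb S$. Under $P_f$, the initial positions are uniform, the initial headings have density $f$, and all are independent. Put $f_\delta=1+\delta\cos\theta$. The initial condition of [1] is $P_{f_0}$.

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$. In statements conditional on the present state, this is required uniformly over the states allowed.

### 2.3 The critical curve

Let $N=1+\mathrm{Poisson}(m)$, and let $\alpha_1,\dots,\alpha_N$ be independent uniform angles. Write $\sum_l e^{\mathrm i\alpha_l}=We^{\mathrm i\Theta}$ with $W\geq0$, and put $\psi_l=\alpha_l-\Theta$. For $j\ge1$ define

$$
p_j=\frac{\sin j\eta}{j\eta},\qquad a_j(N)=\mathbb E\Big[\sum_{l}\cos j\psi_l\,\Big|\,N\Big],\qquad A_j=\mathbb E\,a_j(N).
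$$

Since $\sum_le^{\mathrm i\psi_l}=W$, we have $A_1=\mathbb EW$. The control parameter is

$$
\lambda=\lambda(m,\eta)=p_1A_1=\frac{\sin\eta}{\eta}\,\mathbb EW. \tag{2.1}
$$

By Jensen's inequality $a_1(N)$ is nondecreasing, with $a_1(1)=1$ and $a_1(2)=4/\pi$. Also $A_1\le(\mathbb EW^2)^{1/2}=\sqrt{1+m}$. Thus $\lambda$ increases with $m$ and decreases with $\eta$, and each $m>0$ has exactly one critical noise at which $\lambda=1$.

## 3 Transform to a Deterministic Map

Let $E=\mathbb T\times\mathbb S$, and let $\mathcal P$ be the set of bounded probability densities on $E$. Let $d$ be the bounded Lipschitz metric on probability measures on $E$, and put $z(g)=\int e^{\mathrm i\theta}dg$. We use three operations.

- *Streaming* $S$ is the push-forward by $(x,\theta)\mapsto(x+ve^{\mathrm i\theta},\theta)$.
- *Noise* $U$ acts on the heading with kernel $u(\vartheta,\theta)=\frac\pi\eta\mathbf 1\{|\theta-\vartheta|\le\eta\}$.
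- *Alignment* $Q$ acts separately at each $x$. For $f\in L^\infty(\mathbb S)$ and a test function $F$,

$$
\int F\,Qf=e^{-m\int f}\sum_{N\ge1}\frac{m^{N-1}}{(N-1)!}\int F\Big(\arg\sum_{l\le N}e^{\mathrm i\alpha_l}\Big)\prod_{l\le N}f(\alpha_l)\,d\alpha_l. \tag{3.1}
$$

Set

$$
\Psi=QSU,\qquad \Gamma=UQS,\qquad\text{so that}\quad U\Psi=\Gamma U .
$$

Up to the order of the factors, this is the local form of Ihle's equation [11].

The $N$-linear map in (3.1) is positive and sends $(1,\dots,1)$ to $1$. It therefore has norm at most one on both $L^1$ and $L^\infty$. Hence $\Gamma$ is smooth on $L^\infty(E)$, its derivatives depend continuously on $(m,\eta)$, and $\Gamma1=1$.

Let $\sigma$ be the law on $\mathbb T$ of $ve^{\mathrm i\theta}$ for uniform $\theta$. Its Fourier coefficients are the Bessel values $J_0(2\pi v|q|)=O((v|q|)^{-1/2})$, $q\in\mathbb Z^2\setminus\{0\}$. So

$$
B_0=(\pi/\eta)^5\|\sigma^{*5}\|_\infty
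$$

is finite, and is bounded uniformly in $v\ge1$. Let $\mathcal G_B$ be the weakly compact set of probability measures whose spatial marginal has density at most $B$. If $g$ has spatial marginal $\rho$, that of $\Psi g$ is at most $(\pi/\eta)\sigma*\rho$.

**Lemma 3.1.** *Let $B\geq1$.*

1. *$\Psi$ is weakly continuous on $\mathcal G_B$, and $g\mapsto U\Psi^7g$ is continuous from $\mathcal G_B$ into $L^\infty(E)$.*
2. *The linearization $\mathcal L=D\Gamma(1)$ satisfies $\|\mathcal L^6w\|_\infty\le C\|w\|_1$.*
3. *As $v\to\infty$, $\sup_{g\in\mathcal G_B}d(\Psi g,QU\bar g)\to0$, where $\bar g$ is the spatial average of $g$.*

The proof is in Appendix A. It follows that

$$
\mathcal G=\bigcup_{s=0}^4\Psi^s(\mathcal G_{6B_0})
$$

is compact and $\Psi$-invariant. It is contained in $\mathcal G_{B_1}$, where $B_1=6B_0(\pi/\eta)^4$, and it contains every measure with uniform spatial marginal.

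Let $\mu_t$ be the empirical measure of the points $(X_i(t),\tilde\theta_i(t))$. Integers $D_1,D_2,\dots$, depending only on $(m,v,\eta)$, are fixed in Appendix B.

**Definition.** For $g\in\mathcal G$ we write $\mu_t\sim_kg$ if $d(\mu_t,g)\le1/k$ and, for every $l\le k$, at most $n/l$ agents have $|\mathcal N_i(t)|>D_l$.

**Lemma 3.2.** *For every $k$, and whatever the state at time $t$, w.o.p. $\mu_{t+5}\sim_kg$ for some $g\in\mathcal G$.*

**Lemma 3.3.**

1. *For all $k,T$ there is $k'$ with the following property. If $\mu_t\sim_{k'}g$, then w.o.p., for $0\le s\le T$,*
$$\mu_{t+s}\sim_k\Psi^sg\quad\text{and}\quad\big|\varphi(t+s+1)-|z(U\Psi^sg)|\big|\le1/k .$$
2. *Under $P_f$, for every $k$, w.o.p. $\mu_0\sim_kQf$.*
3. *For all $k$ and $\delta\in(0,\frac12]$ there is $k'$ with the following property. If $\mu_t\sim_{k'}1$ and $n$ is large, then $\mu_{t+1}\sim_kQf_{\delta(1-p_1^2)}$ with probability at least $\frac12(1+2\delta)^{-n}$.*

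These are proved in Appendices B and C. Part 3 uses the noise as a control, as in [10], but at an arbitrarily small exponential cost. By parts 1 and 2, under $P_f$ and for each fixed $t$ and $\varepsilon>0$,

$$
\big|\varphi(t)-|z(\Gamma^tf)|\big|\le\varepsilon\quad\text{w.o.p.} \tag{3.2}
$$

The next lemma extends such control to exponential times. Its scheme is familiar from the theory of randomly perturbed maps [14].

**Lemma 3.4.** *Let $\mathcal U\subset\mathcal G$ be relatively open and $\mathcal A\subset\mathcal U$ compact, with $\Psi^s\mathcal U\subset\mathcal A$ for all $s\geq s_0$. For every $\varepsilon>0$ there are $k,T$ and $c>0$ as follows. Call the state $\mathcal U$-trapped if $\mu_t\sim_kg$ for some $g\in\mathcal U$. Starting from such a state at time $t$:*

1. *For each $k'$, w.o.p. $\mu_{t+T}\sim_{k'}g'$ for some $g'\in\mathcal U$.*
2. *W.o.p. the state is $\mathcal U$-trapped at all times $t+jT$ with $jT\le e^{cn}$.*
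3. *W.o.p. $\varphi(t+s)$ is within $\varepsilon$ of $\{|z(Ug)|:g\in\mathcal A\}$ for all $T<s\le e^{cn}$.*

**Proof.** Put $T=\max(s_0,5)$. Choose $k_1>1/\varepsilon$ so that every element of $\mathcal G$ within $2/k_1$ of $\mathcal A$ lies in $\mathcal U$. Let $k\ge k_1$ be given by Lemma 3.3(1) for accuracy $k_1$ and horizon $2T$.

From a trapped state, w.o.p. $d(\mu_{t+T},\mathcal A)\le1/k_1$, and the conclusion of part 3 holds for $T<s\le2T$. For any $k'\ge k$, Lemma 3.2 gives w.o.p. some $g'\in\mathcal G$ with $\mu_{t+T}\sim_{k'}g'$. Then $d(g',\mathcal A)\le2/k_1$, so $g'\in\mathcal U$. This proves part 1.

Take $k'=k$. Each block of $T$ steps then fails with conditional probability at most $e^{-2cn}$, for some $c>0$. A union bound over the blocks gives parts 2 and 3. ∎

**Remark 3.5.** Let $V\subset\mathcal P$ be open and $V_0\subset V$ closed in the $L^\infty$ norm, with $\Gamma^tV\subset V_0$ for all large $t$. By Lemma 3.1(1), Lemma 3.4 applies to

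$$
\mathcal U(V)=\{g\in\mathcal G:U\Psi^7g\in V\},
$$

with $\mathcal A$ the closure of $\bigcup_{s\ge s_0}\Psi^s\mathcal U(V)$ for a large $s_0$. It keeps $\varphi$ within $\varepsilon$ of the closure of $\{|z(h)|:h\in V_0\}$. If $\Gamma^tf\in V$ for all large $t$, then under $P_f$ the state is w.o.p. $\mathcal U(V)$-trapped at some fixed time, by Lemma 3.3.

## 4 Analysis of the Deterministic Map

Differentiating (3.1) gives $\mathcal L=\Lambda S$. Here $\Lambda$ fixes functions independent of $\theta$ and multiplies $e^{\pm\mathrm ij\theta}$ by $\lambda_j=p_jA_j$. In particular $\lambda_1=\lambda$.

**Lemma 4.1.** *For all $N,j\ge1$ we have $|a_j(N)|\le a_1(N)$ and $0\le a_2(N)\le N$. Moreover $a_3(2)=-a_1(2)/3$.*

The proof is in Appendix D. Since $|\sin j\eta|<j\sin\eta$ for $j\ge2$, and $p_j\to0$, the lemma gives

$$
\sup_{j\ge2}|\lambda_j|<\lambda. \tag{4.1}
$$

Let $Y=\{y\in L^\infty(E):\int y=0,\ z(y)=0\}$. This space is invariant under $\mathcal L$.

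**Lemma 4.2.** *If $\lambda\le1$, the spectral radius of $\mathcal L$ on $Y$ is less than $1$. For any $\lambda$, its spectral radius on the functions in $Y$ that are independent of $x$ is less than $\lambda$.*

**Proof.** By Lemma 3.1(2), it suffices to estimate powers of $\mathcal L$ in $L^2$. The spatial Fourier mode $q=0$ is handled by (4.1).

Let $\lambda\le1$ and $q\ne0$. On this mode, $S$ is the unitary operator $S_q$ of multiplication by $\exp(-2\pi\mathrm i\,v\,q\cdot(\cos\theta,\sin\theta))$. Let $\Pi$ be the orthogonal projection onto the span of $1,e^{\pm\mathrm i\theta}$.

The multiplier is not a rational function of $e^{\mathrm i\theta}$. So $S_q$ maps no nonzero element of that span into the span, and $\|\Pi S_q\Pi\|<1$. The matrix entries of $\Pi S_q\Pi$ are Bessel values that tend to zero as $|q|\to\infty$. Hence $\sup_{q\ne0}\|\Pi S_q\Pi\|<1$.

The operator $\Lambda$ is a contraction commuting with $\Pi$, and by (4.1) it is a strict contraction on $\ker\Pi$. Suppose that $\|\Lambda S_q\Lambda w\|\to1$ along a sequence of modes $q\neq0$ and unit vectors $w$. Then both $(1-\Pi)\Lambda w$ and $(1-\Pi)S_q\Lambda w$ tend to zero, so $\|\Pi S_q\Pi\|\to1$, which is impossible. Therefore $\sup_{q\neq0}\|(\Lambda S_q)^2\|<1$. ∎

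To describe the nonlinear terms, put

$$
H=\mathbb E[(N-1)W],\qquad J=\frac{A_1-A_3}4,\qquad I=\frac{1+m-A_2}2 .
$$

At a point where $\lambda=1$, define

$$
\beta=\frac{p_2I}{1-\lambda_2},\qquad \ell=p_1\Big[\frac H4-\Big(\frac34-\beta\Big)J\Big]. \tag{4.2}
$$

**Lemma 4.3.** *For $h=1+2a\cos\theta+2b\cos2\theta$ with $b=O(a^2)$,*

$$
\int\cos\theta\,Qh=A_1a-Jab-\frac{H-3J}4a^3+O(a^4),\qquad \int\cos2\theta\,Qh=A_2b+Ia^2+O(a^4).
$$

*Moreover, $\ell>0$ at every point of the critical curve.*

The proof is in Appendix E.

Fix a critical point $(m_0,\eta_0)$, and evaluate $\beta$ and $\ell$ there. By Lemma 4.2, $Y$ has an equivalent norm in which $\mathcal L$ is a strict contraction at that point. Write $h\in\mathcal P$ as

$$
h=1+2\,\mathrm{Re}(\bar ze^{\mathrm i\theta})+2\beta\,\mathrm{Re}(\bar z^2e^{2\mathrm i\theta})+y,\qquad z=z(h),\quad y\in Y .
$$

Let $(z',y')$ be the coordinates of $\Gamma h$.

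**Lemma 4.4.** *There are $\gamma\in(0,1)$ and $C$ such that, for every $\omega>0$,*

$$
\|y'\|\le\gamma\|y\|+\omega|z|^2,\qquad |z'-(\lambda-\ell|z|^2)z|\le C\|y\|(|z|+\|y\|)+\omega|z|^3,
$$

*whenever $|z|$, $\|y\|$ and $|(m,\eta)-(m_0,\eta_0)|$ are small enough.*

**Proof.** We have $\Gamma h=\Gamma(h-y)+\mathcal Ly+O(\|y\|(|z|+\|y\|))$. The density $h-y$ is independent of $x$, and $\Gamma$ commutes with rotations on such densities. So we may apply Lemma 4.3 with $a=|z|$ and $b=\beta|z|^2$.

This gives $z(\Gamma(h-y))=(\lambda-(\ell+o(1))|z|^2)z$, which proves the second inequality. Terms quadratic in $z$ contain only the harmonics $0$ and $\pm2$, and mass is conserved. So the $Y$-component of $\Gamma(h-y)-1$ is

$$
2(\lambda_2\beta+p_2I)\,\mathrm{Re}(\bar z^2e^{2\mathrm i\theta})+O(|z|^3).
$$

Since $\lambda_2\beta+p_2I=\beta+o(1)$ and $z'^2=z^2+o(|z|^2+\|y\|)$, we get $y'=\mathcal Ly+o(|z|^2+\|y\|)$. ∎

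**Lemma 4.5.** *Let $\varepsilon\in(0,\frac12)$. Suppose that $(m,\eta)$ is close enough to $(m_0,\eta_0)$ and $\lambda>1$, and put $\varphi_*=\sqrt{(\lambda-1)/\ell}$. There are open, $\Gamma$-invariant sets $V'\subset V\subset\mathcal P$, with $1\in V$, such that:*

1. *$\Gamma V$ lies in a closed subset of $V$.*
2. *For all large $t$, $\Gamma^tV'$ lies in a fixed closed subset of $V'$ on which $\big||z|/\varphi_*-1\big|\le\varepsilon/2$.*
3. *For each $\zeta>0$, every orbit in $V$ enters $V'$ or comes within $\zeta$ of $1$, in a time bounded in terms of $\zeta$.*
4. *The orbit of $f_\delta$ enters $V'$ for every small $\delta>0$.*

**Proof.** Put $K=2/(1-\gamma)$, $\gamma_1=\gamma+1/K<1$ and $C_1=CK+2$. First fix $\omega$ with $C_1\omega<\varepsilon\ell/10$. Next fix a small $R>0$. Finally take the parameters so close to $(m_0,\eta_0)$ that Lemma 4.4 applies and $\lambda-1<\ell R^2/2$. Define

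$$
V=\{|z|<R,\ \|y\|<K\omega R^2\},\qquad \mathcal C=\{h\in V:\|y\|<K\omega|z|^2\},\qquad V'=\{h\in\mathcal C:|z|>\varphi_*/2\}.
$$

On $V$ we have $\|y'\|\le\gamma_1K\omega R^2$ and

$$
|z'|\le R(\lambda-\ell R^2)+C_1\omega R^3\le R(1-\ell R^2/4).
$$

This proves part 1.

On $\mathcal C$ we have

$$
G_-(|z|)\le|z'|\le G_+(|z|),\qquad G_\pm(s)=s\big(\lambda-(\ell\mp C_1\omega)s^2\big).
$$

Since $R$ is small, also $\|y'\|\le\gamma_1K\omega|z|^2\le\gamma_2K\omega|z'|^2$ for some $\gamma_2<1$. Thus $\mathcal C$ is invariant. Each map $G_\pm$ is increasing on $[0,R]$, and its positive fixed point attracts $(0,R]$ and lies within $\varepsilon\varphi_*/4$ of $\varphi_*$. This proves part 2 and the invariance of $V'$. It also shows that an orbit in $\mathcal C$ enters $V'$ in a time bounded in terms of a lower bound on $|z|$.

On $V\setminus\mathcal C$ we have $\|y'\|\le\gamma_1\|y\|$ and $|z|^2\le\|y\|/(K\omega)$. So an orbit approaches $1$ geometrically while it avoids $\mathcal C$. If it enters $\mathcal C$ at distance at least $\zeta$ from $1$, then $|z|$ is bounded below there. This proves part 3.

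For $f_\delta$ we have $z_0=\delta/2$ and $\|y_0\|=C_2z_0^2$, with $C_2$ a constant. Fix $t$ with $C_2\gamma^t<K\omega/4$. As $\delta\to0$, $|z_s|=(1+o(1))\lambda^sz_0$ for $s\le t$. Hence

$$
\|y_t\|\le\gamma^t\|y_0\|+(1+o(1))\frac{\omega|z_t|^2}{1-\gamma}<K\omega|z_t|^2 .
$$

The orbit therefore enters $\mathcal C$, and then $V'$. ∎

## 5 Results on the Switching Time

All results of this section hold for every speed $v>0$.

**Theorem 5.1.** *Assume (A) and $\lambda<1$. There is $\delta_0>0$ such that, for all $\delta\in[0,\delta_0]$ and $\varepsilon>0$, there are $T$ and $c>0$ for which, w.o.p. under $P_{f_\delta}$,*

$$
\varphi(t)\le\varepsilon\qquad\text{for all }T\le t\le e^{cn}.
$$

*If $\delta$ is small enough in terms of $\varepsilon$, one can take $T=0$.*

**Proof.** By Lemma 4.2 and $\lambda<1$, the operator $\mathcal L$ has spectral radius less than one on functions of mean zero. So, in an equivalent norm, $\Gamma$ contracts a small ball $V\subset\mathcal P$ towards its center $1$. Choose $\delta_0$ with $f_\delta\in V$ for $\delta\le\delta_0$, and apply Remark 3.5 with $V_0$ a sufficiently small closed ball.

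For small $\delta$ we have $|z(\Gamma^tf_\delta)|<\varepsilon/2$ for all $t$. Then (3.2) covers the times before $T$. ∎

**Theorem 5.2.** *Assume (A) and $\lambda>1$. There are $\varepsilon_0>0$ and $C$ such that, for every $\delta\in(0,1)$, w.o.p. under $P_{f_\delta}$,*

$$
\tau(\varepsilon_0)\le\frac{\log(1/\delta)}{\log\lambda}+C .
$$

**Proof.** The orbit of $f_\delta$ is independent of $x$. Write it as $1+2\,\mathrm{Re}(\bar z_te^{\mathrm i\theta})+w_t$ with $w_t\in Y$. By Lemma 4.2, there is an equivalent norm on the $x$-independent part of $Y$ in which $\|\mathcal L\|\le\gamma'<\lambda$. While $\|w_t\|\le|z_t|\le2\varepsilon_0$, with $\varepsilon_0$ small,

$$
|z_{t+1}-\lambda z_t|\le C'|z_t|^2,\qquad \|w_{t+1}\|\le\gamma'|z_t|+C'|z_t|^2\le|z_{t+1}| .
$$

As $w_0=0$, these estimates hold until $|z_t|$ exceeds $2\varepsilon_0$. Until then $|z_t|$ grows geometrically, so $\prod_t(1-C'|z_t|/\lambda)$ is bounded below independently of $\delta$. Hence $|z_t|\ge c'\lambda^t\delta$ up to that time, and (3.2) finishes the proof. ∎

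On the other side of the curve the same time is exponential.

**Corollary 5.3.** *Assume (A), $\lambda<1$ and $0<\varepsilon\le(1-p_1^2)/10$. For all small $\delta\ge0$ there is $c>0$ such that, w.o.p. under $P_{f_\delta}$,*

$$
e^{cn}\le\tau(\varepsilon)\le3^n .
$$

**Proof.** The lower bound is Theorem 5.1. For the upper bound, fix any state and multiply the noise kernel by $1+\frac12(\cos\theta-p_1\cos\vartheta)$, or by the same expression with sines. Both choices give probability kernels.

Under the original kernel, the conditional variances of $\cos\theta$ and $\sin\theta$ add up to $1-p_1^2$. So one of the two changes moves the conditional mean of $n^{-1}\sum_i e^{\mathrm i\theta_i(t+1)}$ by at least $(1-p_1^2)/4$. Either the original or the changed mean therefore has modulus at least $(1-p_1^2)/8$.

The likelihood ratio is at most $2^n$. By Hoeffding's inequality, $\varphi(t+1)\ge\varepsilon$ has conditional probability at least $2^{-n-1}$ for large $n$. Apply this at $3^n$ successive times. ∎

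The next theorem identifies the ordered phase near the curve. Its first part needs no initial bias.

**Theorem 5.4.** *Let $\lambda(m_0,\eta_0)=1$, and let $\ell>0$ be given by (4.2) at this point. For every $v>0$ and $\varepsilon\in(0,\frac12)$, the point $(m_0,\eta_0)$ has a neighborhood with the following property. Assume (A), with $(m,\eta)$ in this neighborhood and $\lambda>1$. Then there is $c>0$ such that, for every $a\in(0,c)$, w.o.p. under $P_{f_0}$,*

$$
(1-\varepsilon)\sqrt{\frac{\lambda-1}{\ell}}\le\varphi(t)\le(1+\varepsilon)\sqrt{\frac{\lambda-1}{\ell}}\qquad\text{for all }e^{an}\le t\le e^{cn}.
$$

*Under $P_{f_\delta}$ with small $\delta>0$, the same holds with $e^{an}$ replaced by a constant depending on $\delta$.*

**Proof.** Take $V,V'$ from Lemma 4.5. Apply Lemma 3.4 to $\mathcal U=\mathcal U(V)$ and to $\mathcal U'=\mathcal U(V')$, with tolerance $\varepsilon\varphi_*/2$. Let $c$ be the smaller of the two exponents. Once the state is $\mathcal U'$-trapped, the required bounds hold w.o.p., after a bounded delay, for $e^{cn}$ steps. With Lemma 4.5(4) and Remark 3.5, this proves the last assertion.

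Under $P_{f_0}$, the state is w.o.p. $\mathcal U$-trapped at time $0$. So it is w.o.p. $\mathcal U$-trapped at every multiple of the corresponding block length $T$ up to $e^{cn}$.

Given $a$, choose $\delta>0$ so small that $1+2\delta<e^{a/3}$ and Lemma 4.5(4) applies to $\delta'=\delta(1-p_1^2)$. We choose three accuracies in turn.

- By Lemmas 4.5(4) and 3.3(1), there is $k_1$ such that a state with $\mu_t\sim_{k_1}Qf_{\delta'}$ becomes $\mathcal U'$-trapped in bounded time, w.o.p.
- By Lemma 3.3(3), there is $k_2$ such that $\mu_t\sim_{k_2}1$ leads to $\mu_{t+1}\sim_{k_1}Qf_{\delta'}$ with probability at least $\frac12e^{-an/3}$.
- By Lemma 4.5(3) and the continuity of $QS$ in $L^\infty$, every $\Psi$-orbit starting in $\mathcal U$ enters $\mathcal U'$, or comes within $1/(2k_2)$ of $1$, in bounded time. So by Lemma 3.3(1) there is $k_3$ with the following property. From $\mu_t\sim_{k_3}g$ with $g\in\mathcal U$, in bounded time and w.o.p., the state becomes $\mathcal U'$-trapped or satisfies $\mu\sim_{k_2}1$.

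By Lemma 3.4(1), a $\mathcal U$-trapped state reaches accuracy $k_3$ after $T$ steps, w.o.p. Thus any $\mathcal U$-trapped state becomes $\mathcal U'$-trapped within $T'$ steps with probability at least $e^{-an/3}/4$, for large $n$. Here $T'$ is a multiple of $T$ that does not depend on $n$.

Consider $M=\lceil e^{an/2}\rceil$ successive blocks of length $T'$. The probability that all of them start $\mathcal U$-trapped and none succeeds is at most $(1-e^{-an/3}/4)^M$. So w.o.p. the state is $\mathcal U'$-trapped at some time before $MT'$, which is much smaller than $e^{an}$. The strong Markov property completes the proof. ∎

In particular, once this order has formed, the time to return to $\varphi\le\frac12\sqrt{(\lambda-1)/\ell}$ is w.o.p. exponentially long. Below the threshold, Theorem 5.1 shows that a small initial polarization decays in bounded time.

**Remark 5.5.** The neighborhood in Theorem 5.4 depends on $v$. Ihle's analysis [11] predicts that the homogeneous ordered state near onset loses stability when the box is large compared with one step. So there is no conflict with the discontinuous transition reported in [2, 3].

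## 6 Results Far from the Critical Curve

**Theorem 6.1.** *Suppose $\lambda(m,\eta)\ge4$. There is $v_0=v_0(m,\eta)$ with the following property. Assume (A) with $v\ge v_0$, and let $|z(f)|\ge2/3$. Then for some $c>0$, w.o.p. under $P_f$,*

$$
\varphi(t)\ge\Big(1-\frac5{\lambda^2}\Big)\frac{\sin\eta}\eta\qquad\text{for all }1\le t\le e^{cn}.
$$

**Proof.** Let $h$ be a bounded probability density on $\mathbb S$, and let $\Sigma$ be the sum of $N$ independent unit vectors with angular density $h$. Then $\mathbb E\Sigma=(1+m)z(h)$ and $\mathbb E|\Sigma-\mathbb E\Sigma|^2\le1+m$. Also

$$
1-\cos(\arg\Sigma-\arg\mathbb E\Sigma)\le\frac{2|\Sigma-\mathbb E\Sigma|^2}{|\mathbb E\Sigma|^2}.
$$

If $|z(h)|\ge2p_1/3$, it follows that

$$
|z(Qh)|\ge1-\frac2{(1+m)|z(h)|^2}\ge1-\frac{4.5}{\lambda^2},
$$

where we used $\lambda^2\le(1+m)p_1^2$.

Put $\mathcal U=\{g\in\mathcal G:|z(g)|>2/3\}$ and $\mathcal A=\{g\in\mathcal G:|z(g)|\ge1-4.75/\lambda^2\}$. Since $\lambda\ge4$, we have $\mathcal A\subset\mathcal U$, and $Qf\in\mathcal A$. The constant $B_1$ is bounded for $v\ge1$, and $z(U\bar g)=p_1z(g)$. So Lemma 3.1(3) gives $\Psi\mathcal U\subset\mathcal A$ for all large $v$. Now apply Lemmas 3.3 and 3.4 with tolerance $p_1/(4\lambda^2)$. ∎

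The lower bound is arbitrarily close to $1$ when the noise is small and the density is high. The theorem thus covers the strongly ordered states considered in [10].

## 7 Conclusion

At large mean free path, the time that the original Vicsek model needs to become ordered has a sharp transition on the curve $\lambda=1$. The order that forms just beyond this curve grows like $\sqrt{\lambda-1}$ and lasts exponentially long.

Three questions remain open. We have not proved that order persists for every pair $\lambda>1$, $v>0$. Our results concern exponentially long time windows from the stated initial laws, and do not identify the stationary distribution. Finally, the limit with bounded $v/r$ requires different ideas, since an agent then keeps the same neighbors for many steps.

## Appendix A. Proof of Lemma 3.1

We first prove a discrete-time form of velocity averaging [15].

**Claim A.** *Let $g^j\to g$ weakly, and suppose that the spatial marginals have densities $\rho^j$ with $\lim_{D\to\infty}\limsup_j\int(\rho^j-D)_+=0$. For $a\in C(\mathbb S)$, the functions*

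$$
M^j(x)=\int a(\theta)\,(SUg^j)(x,\theta)\,d\theta
$$

*converge in $L^1(\mathbb T)$ to the corresponding function for $g$. The same holds if $u$ is multiplied by a continuous function of $(\vartheta,\theta)$. If instead the speed is $v_j\to\infty$, the limit is the constant $\int a\,d(U\bar g)$.*

**Proof.** The map $\vartheta\mapsto a(\cdot)u(\vartheta,\cdot)$ is continuous into $L^1(\mathbb S)$. It can thus be approximated uniformly by finite sums of products $b'(\vartheta)b(\cdot)$, with $b'$ continuous and $b$ a trigonometric polynomial. An error $\varepsilon$ in this approximation changes $M^j$ by at most $\varepsilon$ in $L^1$.

Each product contributes $\sigma_b*G^j$. Here $\sigma_b$ is the image of $b(\theta)d\theta$ under $\theta\mapsto ve^{\mathrm i\theta}$, and $G^j(x)=\int b'(\vartheta)g^j(x,d\vartheta)$. Since $|G^j|\le C\rho^j$, a further small $L^1$ error lets us take $G^j$ bounded in $L^2$, for large $j$.

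The Fourier coefficients of $\sigma_b$ are finite combinations of Bessel values at $2\pi v|q|$, and tend to zero as $v|q|\to\infty$. For fixed $v$, convolution with $\sigma_b$ is therefore compact on $L^2$. So $(M^j)$ is totally bounded in $L^1$, and weak convergence identifies its limit. If $v_j\to\infty$, all nonconstant modes of $\sigma_b*G^j$ vanish together in $L^2$, which gives the last statement. ∎

Now let $g^j\to g$ in $\mathcal G_B$. The densities $f^j=SUg^j$ are uniformly bounded. By Claim A, every subsequence has a further subsequence along which $f^j(x,\cdot)\to(SUg)(x,\cdot)$ weak-$*$ in $L^\infty(\mathbb S)$, for almost every $x$. Tensor powers then also converge weak-$*$. By (3.1), so does $Qf^j(x,\cdot)$.

Hence $\Psi g^j\to\Psi g$ weakly. Moreover $U\Psi g^j\to U\Psi g$ almost everywhere and boundedly along such subsequences, and thus in $L^1(E)$. The same argument with $v_j\to\infty$, together with the compactness of $\mathcal G_B$, proves part 3.

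By (3.1), $UQ$ is Lipschitz from bounded sets of $L^1(\mathbb S)$ into $L^\infty(\mathbb S)$. For $h,h'$ in a bounded subset of $\mathcal P$, put $\Delta_t(x)=\operatorname{ess\,sup}_\theta|\Gamma^th-\Gamma^th'|(x,\theta)$. Then

$$
\|\Delta_1\|_1\le C\|h-h'\|_1,\qquad \Delta_{t+1}\le C\,\sigma*\Delta_t\quad(1\le t\le5).
$$

Since $\sigma^{*5}$ is bounded, $\|\Gamma^6h-\Gamma^6h'\|_\infty\le C\|h-h'\|_1$. As $U\Psi^7=\Gamma^6U\Psi$, this completes part 1. The same inequalities hold for $\mathcal L$ and give part 2. ∎

## Appendix B. Proof of Lemma 3.2

Given the past, the new headings are independent with densities at most $\pi/\eta$. So for any set of $j$ agents, their headings at times $t+1,\dots,t+5$ have joint density at most $(\pi/\eta)^{5j}$. Their positions at time $t+5$ therefore have joint density at most $B_0^j$. For every Borel set $A\subset\mathbb T$,

$$
P(\text{at least }j\text{ agents lie in }A\text{ at time }t+5)\le\binom nj(B_0|A|)^j. \tag{B.1}
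$$

Divide $\mathbb T$ into a fixed number of equal squares $A$ of diameter less than $1/k$. By (B.1) and $\binom nj\le(en/j)^j$, w.o.p. each square contains at most $6B_0n|A|$ agents. Spreading every agent uniformly over its square gives $g\in\mathcal G_{6B_0}$ with $d(\mu_{t+5},g)\le1/k$.

Next divide $\mathbb T$ into $\lceil\sqrt n\rceil^2\le4n$ equal cells. Call an agent *crowded* if it has more than $D$ neighbors. Take a maximal set of crowded agents at mutual distances greater than $2r$. Their neighbor sets are disjoint, so there are at most $n/D$ of them. All crowded agents lie within $2r$ of this set, hence in a union of cells of total area at most $C/D$, where $C=C(m)$.

There are at most $2^{4n}$ unions of cells. By (B.1), the probability of having more than $n/l$ crowded agents is at most $2^{5n}(CB_0/D)^{n/l}$, for $D\geq CB_0$. Choose $D_l$ so large that this is at most $e^{-n}$ and that

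$$
P(\mathrm{Poisson}(mB_1)\ge D_l)\le\frac1{2l}. \tag{B.2}
$$

A union bound over $l\le k$ proves the lemma. ∎

## Appendix C. Proof of Lemma 3.3

We use the following fact twice. A disc of radius $r$ is covered by seven discs of diameter $r$, so it contains at most $7D$ agents that have at most $D$ neighbors.

**Claim C.** *Along a sequence $n\to\infty$, let $(X_i,\theta_i)$, $i\le n$, be independent, and let $\nu_n$ be the average of their laws. Let $f\in\mathcal P\cap\mathcal G_{B_1}$. Assume:*

*(a) $\max_i\sup_xP(|X_i-x|\le Rr)\to0$ for every $R$;*

*(b) for every probability density $\kappa\in C_c(\mathbb R^2)$ and every $a\in C(\mathbb S)$,*

$$
\int r^{-2}\kappa\Big(\frac{y-x}r\Big)a(\theta)\,\nu_n(dy,d\theta)\to\int a(\theta)f(x,\theta)\,d\theta\quad\text{in }L^1(dx).
$$

*Let $\mu$ be the empirical measure of $(X_i,\tilde\theta_i)$. Then for every $k$, w.o.p. $d(\mu,Qf)\le1/k$ and, for all $l\le k$, at most $n/l$ agents have more than $D_l$ neighbors.*

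**Proof.** For continuous $F:E\to[0,1]$, put

$$
Z=\frac1n\sum_iF(X_i,\tilde\theta_i)\mathbf 1\{|\mathcal N_i|\le D\}
=\int_{\mathbb T}\frac1{n\pi r^2}\sum_{i:|X_i-x|\le r}F(X_i,\tilde\theta_i)\mathbf 1\{|\mathcal N_i|\le D\}\,dx .
$$

Every subsequence has a further subsequence along which (b) holds at almost every $x$, for countable dense families of $\kappa$ and $a$. Fix such an $x$, and consider the point process $\{((X_i-x)/r,\theta_i)\}$. Its mean measure converges vaguely to $(m/\pi)f(x,\theta)\,dy\,d\theta$. By independence and (a), its Laplace functional converges to that of the Poisson process with this intensity.

In the integrand we may replace $F(X_i,\cdot)$ by $F(x,\cdot)$, by uniform continuity. The sum is then a nonnegative function of the points within distance $2$ of the origin. This function is almost surely continuous at the Poisson limit, because no relevant distance equals $1$ and no sum of headings vanishes. Fatou's lemma and the Mecke formula [16, Chapter 4] give

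$$
\liminf\mathbb EZ\ge\int F\,Q_Df,
$$

where $Q_D$ is (3.1) restricted to $N\le D$.

Changing one agent alters only its own term and the terms of agents within distance $r$ of its old or new position. Such a term can change only if that agent has at most $D$ neighbors once the changed agent is deleted. So $Z$ changes by at most $(14D+1)/n$. By McDiarmid's inequality [17], for each $\varepsilon>0$, w.o.p.

$$
Z\ge\int F\,Q_Df-\varepsilon .
$$

Taking $F=1$ and $D=D_l$, and using (B.2), gives the bounds on crowded agents. Taking $D$ large and using both $F$ and $1-F$ shows that w.o.p. $\int F\,d\mu$ is within any given distance of $\int F\,Qf$. Finitely many such $F$ control $d(\mu,Qf)$ to any given accuracy. ∎

*Part 2* is Claim C with identically distributed agents.

*Part 1.* We first show that for each $k$ there is $j$ with the following property: if $n\ge j$ and $\mu_t\sim_jg$, then $\mu_{t+1}\sim_k\Psi g$ with probability at least $1-e^{-n/j}$.

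Suppose not. Then for every $j$ there are $n_j\ge j$, a measure $g^j\in\mathcal G$ and a state with $\mu^j\sim_jg^j$ for which this fails. Along a subsequence $g^j\to g$, and $\Psi g^j\to\Psi g$ by Lemma 3.1.

Given the state, the pairs $(X_i(t+1),\theta_i(t+1))$ are independent, with average law $SU\mu^j$. Each position has bounded density on a circle of radius $v$, so (a) holds.

To verify (b) with $f=SUg$, convolve $\mu^j$ in space with $r^{-2}\kappa(-\,\cdot/r)$. This convolution commutes with $S$ and $U$, and the resulting measures converge weakly to $g$. For each $l$ and large $j$, the agents with more than $D_l$ neighbors contribute mass at most $1/l$. The others contribute a spatial density at most $C_\kappa D_l$. So Claim A applies and gives (b).

Claim C, with accuracy $2k$, now bounds the failure probability by $e^{-cn_j}$ for a fixed $c>0$. This is a contradiction for large $j$.

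Iterating the one-step statement, with the accuracies chosen backwards from time $T$, gives the assertion about $\mu_{t+s}$. The conditional mean of $n^{-1}\sum_ie^{\mathrm i\theta_i(t+s+1)}$ is $z(U\mu_{t+s})=p_1z(\mu_{t+s})$. Hoeffding's inequality gives the assertion about $\varphi$.

*Part 3.* For one step, replace $u$ by the probability kernel

$$
u(\vartheta,\theta)\big(1+\delta(\cos\theta-p_1\cos\vartheta)\big).
$$

It sends the density $1$ to $f_{\delta(1-p_1^2)}$, which $S$ leaves unchanged. The argument of part 1, with $g=1$, shows that the required event has probability at least $1/2$ under this kernel. The likelihood ratio with respect to the true noise is at most $(1+2\delta)^n$. ∎

## Appendix D. Proof of Lemma 4.1

For $N=1$, every $a_j$ equals $1$. For $N\ge2$, condition on $s=|\sum_{l\ge2}e^{\mathrm i\alpha_l}|$. Then $\psi_1$ has the law of $\psi=\arg(1+se^{\mathrm i\alpha})$ with $\alpha$ uniform. Put $\Phi_j(s)=\mathbb E\cos j\psi$, so that $a_j(N)=N\,\mathbb E\Phi_j(s)$. With $\chi=\alpha-\psi$, the law of sines reads $\sin\psi=s\sin\chi$.

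If $s<1$, then $\psi=\arcsin(s\sin\chi)$ and $d\alpha=(1+s\cos\chi/\cos\psi)\,d\chi$. The second term is odd under $\chi\mapsto\pi-\chi$, which preserves $\psi$. So we may take $\chi$ uniform. Hence

$$
\Phi_1(s)\ge\mathbb E|\cos\chi|=2/\pi,\qquad \Phi_2(s)=1-s^2 .
$$

If $s\ge1$, then $\psi$ has density $1+k_s(\psi)$, where

$$
k_s(\psi)=\frac{\cos\psi}{\sqrt{s^2-\sin^2\psi}} .
$$

We have $k_s(\psi+\pi)=-k_s(\psi)$, so $\Phi_j(s)=0$ for even $j\geq2$. The total variation of $k_s$ is $4/s$, so $|\Phi_j(s)|\le2/(\pi js)$. Also $\Phi_1(s)\ge1/(2s)$. Therefore

$$
|\Phi_j(s)|\le\frac4{3\pi}\Phi_1(s)\qquad(j\ge2,\ s\ge1).
$$

In both cases $0\le\Phi_2\le1$, which gives $0\le a_2(N)\le N$. For $N=2$ we have $s=1$, $\Phi_1=2/\pi$ and $\Phi_3=-2/(3\pi)$, so the remaining claims follow.

For $N\ge3$ we use Rayleigh's theorem (see [18]): a sum of $k\ge2$ independent uniform unit vectors in the plane has length less than $1$ with probability $1/(k+1)$. Thus $NP(s<1)=1$, and for $j\ge2$,

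$$
|a_j(N)|\le1+\frac4{3\pi}\Big(a_1(N)-\frac2\pi\Big)\le a_1(N).
$$

The last inequality holds because $a_1(N)\ge4/\pi$ and $1+8/(3\pi^2)<1.271<4/\pi$. ∎

## Appendix E. Proof of Lemma 4.3

**The expansion.** We have $\partial W/\partial\alpha_l=-\sin\psi_l$ and $\partial\psi_l/\partial\alpha_l=1-\cos\psi_l/W$. The functions $W\sin2\psi_l$ and $W^2\sin\psi_l$ are Lipschitz and periodic in $\alpha_l$, so their derivatives have mean zero. Put $M=\mathbb E[W\sum_l\cos2\psi_l]$. Summing the two identities over $l$ gives

$$
M=\frac{3A_1+A_3}4=A_1-J,\qquad \mathbb EW^3=\frac32\mathbb E[NW]-\frac M2. \tag{E.1}
$$

By (3.1),

$$
\int\cos j\theta\,Qh=\mathbb E\Big[\cos j\Theta\prod_lh(\Theta+\psi_l)\Big],
$$

and $\Theta$ is uniform and independent of $N$ and the $\psi_l$. Expand the product, average over $\Theta$, and use $\sum_le^{\mathrm i\psi_l}=W$. The linear coefficients are $A_1$ and $A_2$.

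For $j=1$, the coefficient of $ab$ is

$$
\mathbb E\sum_{k\ne l}\cos(2\psi_l-\psi_k)=M-A_1=-J .
$$

The coefficient of $a^3$, with the sum over ordered triples of distinct indices, is

$$
\frac12\mathbb E\sum\cos(\psi_k+\psi_l-\psi_i)=\frac12\big(\mathbb EW^3-M-2H\big)=-\frac{H-3J}4,
$$

by inclusion–exclusion and (E.1). For $j=2$, the coefficient of $a^2$ is

$$
\mathbb E\sum_{k<l}\cos(\psi_k+\psi_l)=\frac12(\mathbb EW^2-A_2)=I .
$$

All other terms vanish or are $O(a^4)$.

**The sign.** Put $J(N)=(a_1(N)-a_3(N))/4$. By Lemma 4.1,

$$
J(1)=0,\qquad J(2)=\frac{a_1(2)}3,\qquad 0\le J(N)\le\frac{a_1(N)}2 .
$$

By (4.2),

$$
\frac{4\ell}{p_1}=\mathbb E\big[(N-1)a_1(N)-(3-4\beta)J(N)\big]. \tag{E.2}
$$

If $\beta\ge0$, the bracket is nonnegative for $N\le2$ and at least $a_1(N)/2$ for $N\ge3$. So $\ell>0$.

Suppose $\beta<0$. Since $I\ge0$ and $\lambda_2<1$, we must have $p_2<0$, that is, $\eta>\pi/2$. This has two consequences.

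First, $\sqrt{1+m}\ge A_1=1/p_1>\pi/2$, so $m>1.4$.

Second, $|p_2|\le\min(1,2\eta-\pi)/(2\eta)\le1/(\pi+1)<1/4$. As $A_2\ge0$, we get $|\beta|\le(1+m)/8$, and hence $3-4\beta\le(7+m)/2$.

With $k=N-1$, the bracket in (E.2) is thus at least $a_1(k+1)b_k$, where

$$
b_0=0,\qquad b_1=1-\frac{7+m}6<0,\qquad b_k=k-\frac{7+m}4\quad(k\ge2).
$$

The sequence $b_k$ changes sign once, from nonpositive to positive, and $a_1(k+1)$ is positive and nondecreasing. It therefore suffices to show that $\mathbb Eb_k>0$ for $k\sim\mathrm{Poisson}(m)$. Direct summation gives

$$
\mathbb Eb_k=\frac{3m-7}4+\frac{(m+3)(m+7)}{12}e^{-m}.
$$

At $m=1.4$ this equals $-0.7+3.08e^{-1.4}>0.05$. Its derivative is $\frac34-\frac1{12}(m^2+8m+11)e^{-m}$, which is increasing in $m$ and exceeds $0.25$ at $m=1.4$. So $\mathbb Eb_k>0$ for all $m\ge1.4$, and $\ell>0$. ∎
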